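\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}{Example}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{Prox}
\numberwithin{equation}{section}

\title{\bf Sharp Last-Iterate Gradient Rates for Inexact Gradient Descent\\
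with Applications to Nonsmooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. The paper determines how fast gradients tend to zero along the inexact gradient descent method (IGD) of Khanh, Mordukhovich and Tran. Under the Kurdyka-\L ojasiewicz (KL) property with exponent $q\in(1/2,1)$, the known analyses give $\norm{\nabla f(x^k)}=\cO(k^{-\omega/(2q-1)})$ with $\omega=1/2$ at best. We prove this estimate with $\omega=2/3$ if the Hessian is Lipschitzian near the limit, with $\omega=3/4$ if the limit is a local minimizer and the third derivative is Lipschitzian near it, and with $\omega=q$ if the objective is convex near the limit. All three exponents are optimal, and so is $1/2$ for general $\cC^{1,1}$ functions. Further smoothness does not raise the values $2/3$ and $3/4$: they are attained by polynomials in three variables under arbitrarily small relative errors. The convex case yields last-iterate residual rates for inexact proximal point and augmented Lagrangian methods.}

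\section{Introduction}\label{sec:intro}

We are concerned with the problem of {\em $\cC^{1,1}$ optimization}
\begin{equation}\label{prob}
{\rm minimize}\quad f(x)\quad\text{subject to }\;x\in\R^n,
\end{equation}
in which $f\colon\R^n\to\R$ may be nonconvex and $\nabla f$ is Lipschitzian with constant $L>0$. When only an approximation $g^k$ of $\nabla f(x^k)$ can be computed, gradient descent becomes
\begin{equation}\label{iter}
x^{k+1}:=x^k-\frac1L g^k\;\text{ for all }\;k\in\N,
\end{equation}
and a classical accuracy requirement, due to Polyak \cite{polyak}, is
\begin{equation}\label{rel}
\norm{g^k-\nabla f(x^k)}\le\nu\norm{\nabla f(x^k)}\;\text{ for all }\;k\in\N,\;\text{ with some }\;\nu\in[0,1).
\end{equation}
The {\em inexact gradient descent} (IGD) method of Khanh, Mordukhovich and Tran \cite{kmt} enforces \eqref{rel} without access to $\nabla f(x^k)$. Their main result \cite[Theorem~3.2]{kmt} assumes that $\norm{g^k-\nabla f(x^k)}\le\nu_2\norm{g^k}$ with $\nu_2<1/2$, which implies \eqref{rel} with $\nu=\nu_2/(1-\nu_2)$. It states that, unless $\norm{x^k}\to\infty$, the gradients tend to zero, the iterates converge under the Kurdyka-\L ojasiewicz (KL) property, and a KL exponent $q\in(1/2,1)$ at the limit $\bar x$ gives
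\begin{equation}\label{old}
\norm{x^k-\bar x}=\cO\big(k^{-\frac{1-q}{2q-1}}\big),\quad
f(x^k)-f(\bar x)=\cO\big(k^{-\frac{2-2q}{2q-1}}\big),\quad
\norm{\nabla f(x^k)}=\cO\big(k^{-\frac{1-q}{2q-1}}\big).
\end{equation}

The closest related results are the following. Khanh, Luong, Mordukhovich and Tran \cite[Theorem~4.1]{klmt} obtained the rates \eqref{old} for every $\nu<1$ and suitable variable stepsizes. The first rate in \eqref{old} goes back to Attouch and Bolte \cite{ab} and is sharp. The second one improves to $\cO(k^{-1/(2q-1)})$ by the argument of Frankel, Garrigos and Peypouquet \cite{fgp}; see \cite{bmmn,mkt} for recent work on upper and lower bounds under conditions of KL type. Since each step decreases $f$ by a multiple of $\norm{\nabla f(x^k)}^2$, this yields
\begin{equation}\label{half}
\norm{\nabla f(x^k)}=\cO\big(k^{-\frac{\omega}{2q-1}}\big)
\end{equation}
with $\omega=1/2$. We know of no better estimate of the {\em last} gradient for nonconvex objectives, even polynomial ones. The {\em smallest} of the first $k$ gradients behaves much better. It obeys \eqref{half} with $\omega=q$, and Josz \cite{josz} proved that it is $o(1/k)$ for the exact gradient method on definable functions with bounded gradient trajectories. For the exact method on convex functions the two quantities coincide, because the gradient norm is nonincreasing. Errors destroy this monotonicity, even for convex quadratic functions. A dimension-free worst-case analysis of the convex case under \eqref{rel} is given by Vernimmen and Glineur \cite{vg}.

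The present paper finds the correct exponent in \eqref{half}. For every $\nu\in[0,1)$, we prove the following:
\begin{itemize}
\item Estimate \eqref{half} holds with $\omega=2/3$ if $\nabla^2f$ is Lipschitzian near $\bar x$.
\item It holds with $\omega=3/4$ if $\bar x$ is a local minimizer and $D^3f$ is Lipschitzian near $\bar x$.
\item It holds with $\omega=q$ if $f$ is convex near $\bar x$, with no additional smoothness.
\end{itemize}
Intermediate H\"older classes are covered as well. Under the KL property with no exponent specified, the three rates are $o(k^{-2/3})$, $o(k^{-3/4})$, and $o(k^{-1})$. Each exponent is optimal in its class. Some additional local assumption is unavoidable, since we also show that $\omega=1/2$ is optimal for $\cC^{1,1}$ functions. Finally, the gain from smoothness stops at $2/3$ and $3/4$, which are attained by polynomials for every $\nu>0$. In particular, the $o(1/k)$ rate of the smallest gradient fails for the last gradient of IGD on polynomials.

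The upper bounds come from an inequality that does not involve the KL property. It limits how far the gradient norm can rise again once it has been small. The idea is that $n+1$ nested excursions of the gradient norm above geometrically increasing levels would produce $n+1$ linearly independent vectors in $\R^n$.

Section~\ref{sec:prelim} collects definitions and known estimates. Section~\ref{sec:igd} recalls IGD, constructs the examples giving the lower bounds, and proves the main result, Theorem~\ref{main}. Section~\ref{sec:convex} applies the convex case to the two methods of nonsmooth optimization introduced in \cite{kmt}.

\section{Preliminaries and Discussions}\label{sec:prelim}

Throughout the paper, $\norm{\cdot}$ is the Euclidean norm or the induced norm of a multilinear form, $\B(x,R)$ is a closed ball, $\N:=\{1,2,\ldots\}$, and $f$ is as in \eqref{prob}. We write each $r\ge2$ as $r=p+\alpha$ with $p\in\N$ and $\alpha\in(0,1]$. A function is {\em of class $\cH^r$} on an open set if its $p$th derivative exists and is locally $\alpha$-H\"older there. Thus $\cH^2$, $\cH^3$, $\cH^4$ are the local versions of $\cC^{1,1}$, $\cC^{2,1}$, $\cC^{3,1}$. If $D^pf$ is $\alpha$-H\"older with constant $S$ on $\B(x,R)$ and $P$ is the Taylor polynomial of degree $p$ of $f(x+\cdot)$ at $0$, then
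\begin{equation}\label{taylor}
|f(x+\xi)-P(\xi)|\le S\norm{\xi}^r\;\text{ and }\;
\norm{\nabla f(x+\xi)-\nabla P(\xi)}\le S\norm{\xi}^{r-1}\;\text{ whenever }\;\norm{\xi}\le R.
\end{equation}

We use the KL property in the same form as \cite{ama,kmt}.

\begin{Definition}\label{def:kl}
The function $f$ has the {\em KL property} at $\bar x$ if, for some $\eta>0$ and some nondecreasing $\psi\colon(0,\eta)\to(0,\infty)$ with $\int_0^\eta dt/\psi(t)<\infty$, the inequality
\[
\norm{\nabla f(x)}\ge\psi\big(f(x)-f(\bar x)\big)
\]
holds at all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. If $\psi(t)=Mt^q$ with $M>0$ and $q\in(0,1)$, we say that $f$ has the {\em KL exponent} $q$ at $\bar x$.
\end{Definition}

Analytic functions and smooth functions definable in o-minimal structures have the KL property at every point; see \cite{kurdyka}. Our upper bounds use only two features of the iteration.

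\begin{Definition}\label{def:descent}
We call $\{x^k\}$ a {\em descent sequence} if there are $\sigma,\tau>0$ such that the gradients $v^k:=\nabla f(x^k)$ satisfy
\begin{equation}\label{descent}
f(x^k)-f(x^{k+1})\ge\sigma\norm{v^k}^2\;\text{ and }\;\norm{x^{k+1}-x^k}\le\tau\norm{v^k}\;\text{ for all }\;k\in\N.
\end{equation}
\end{Definition}

With $\beta:=\min\{1,\sigma/\tau\}$ and $\kappa:=1+L\tau$, every descent sequence satisfies
\begin{equation}\label{angle}
f(x^k)-f(x^{k+1})\ge\beta\norm{v^k}\cdot\norm{x^{k+1}-x^k}\;\text{ and }\;\norm{v^{k+1}}\le\kappa\norm{v^k}.
\end{equation}

\begin{Remark}\label{rem:descent}
Conditions \eqref{iter} and \eqref{rel} produce a descent sequence. Indeed, the Lipschitz continuity of $\nabla f$ gives
\[
f(x^k)-f(x^{k+1})\ge\frac1L\ip{v^k,g^k}-\frac1{2L}\norm{g^k}^2
=\frac{\norm{v^k}^2-\norm{g^k-v^k}^2}{2L}\ge\frac{1-\nu^2}{2L}\norm{v^k}^2,
\]
and we can take $\tau=(1+\nu)/L$. In this case $\beta=(1-\nu)/2$ and $\kappa=2+\nu$ depend only on $\nu$.
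\end{Remark}

The next proposition gathers standard facts; compare \cite{ama,ab,fgp} and, for the halving argument in (i), \cite{nesterov}. We include the proof for completeness.

\begin{Proposition}\label{known}
Let $\{x^k\}$ be a descent sequence with $v^k\ne0$ for all $k$, and let $\bar x$ be an accumulation point of it. Put $f^*:=f(\bar x)$ and $h_k:=f(x^k)-f^*$. Then:
\begin{enumerate}[\bf(i)]
\item $0<h_k\downarrow0$, $v^k\to0$, and $\min\big\{\norm{v^j}^2\;\big|\;\lceil k/2\rceil\le j\le k\big\}\le2h_{\lceil k/2\rceil}/(\sigma k)$.
\item If $\norm{v^k}/h_k\to\infty$, then $h_k=o(1/k)$.
\item If $f$ has the KL property at $\bar x$, then $x^k\to\bar x$ and $h_k=o(1/k)$.
\item If $f$ has the KL exponent $q$ at $\bar x$, then $\norm{x^k-\bar x}=\cO(h_k^{1-q})$. If also $q>1/2$, then $h_k=\cO(k^{-1/(2q-1)})$.
\end{enumerate}
\end{Proposition}
\begin{proof}
The values $f(x^k)$ decrease strictly and accumulate at $f^*$. Summing \eqref{descent} gives $\sigma\sum_{j\ge i}\norm{v^j}^2\le h_i$, and (i) follows. Assertion (ii) follows from $1/h_{k+1}-1/h_k\ge\sigma\norm{v^k}^2/h_k^2$.

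Whenever the KL inequality applies at $x^k$, we get from \eqref{angle} that
\[
\beta\norm{x^{k+1}-x^k}\le\frac{h_k-h_{k+1}}{\psi(h_k)}\le\int_{h_{k+1}}^{h_k}\frac{dt}{\psi(t)}.
\]
Start at an index for which $\norm{x^k-\bar x}+\beta^{-1}\int_0^{h_k}dt/\psi(t)$ is small. By induction, all later iterates stay where the KL inequality applies. Hence $x^k\to\bar x$, with $\beta\norm{x^k-\bar x}\le\int_0^{h_k}dt/\psi(t)$ for large $k$. Moreover, $h_k/\norm{v^k}\le h_k/\psi(h_k)\le\int_0^{h_k}dt/\psi(t)\to0$, so (ii) applies. This proves (iii) and the first part of (iv). For $q>1/2$ and large $k$, the convexity of $t\mapsto t^{1-2q}$ gives
\[
h_{k+1}^{1-2q}-h_k^{1-2q}\ge(2q-1)h_k^{-2q}(h_k-h_{k+1})\ge(2q-1)\sigma M^2,
\]
which proves the second part.
\end{proof}

\section{Last-Iterate Analysis of Inexact Gradient Descent}\label{sec:igd}

The first subsection below shows how large the last gradient can be. The second one proves the matching upper bounds.

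\subsection{The Algorithm and Motivating Examples}

We state the method of \cite{kmt} together with the search procedure described in \cite[Remark~3.1]{kmt}.

\begin{Algorithm}[IGD]\label{igd}\quad
\begin{description}
\item[Step 0.] Fix $x^1\in\R^n$, $\varepsilon_1>0$, $\theta\in(0,1)$, and $\mu>2$. Put $k:=1$.
\item[Step 1.] For $i=0,1,\ldots$, request a vector within distance $\theta^i\varepsilon_k$ of $\nabla f(x^k)$. Stop at the first $i=i_k$ for which the answer $g^k$ satisfies $\norm{g^k}>\mu\theta^{i}\varepsilon_k$.
\item[Step 2.] Put $x^{k+1}:=x^k-g^k/L$ and $\varepsilon_{k+1}:=\theta^{i_k}\varepsilon_k$, and repeat Step~1 with $k+1$ in place of $k$.
\end{description}
\end{Algorithm}

Since $\norm{g^k-v^k}\le\norm{g^k}/\mu$, the algorithm satisfies \eqref{rel} with $\nu=1/(\mu-1)<1$.

In the examples we write $q=1-1/\gamma$ with $\gamma>2$, so that $1/(2q-1)=\gamma/(\gamma-2)$. The basic model is the convex function $|z|^\gamma/\gamma$ on $[-1,1]$, which has the KL exponent $q$ at $0$. For $L\ge2$, its gradient iteration satisfies
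\begin{equation}\label{model}
z_1:=1,\quad z_{k+1}:=z_k-\frac1Lz_k^{\gamma-1},\qquad z_k\sim\Big(\frac{(\gamma-2)k}{L}\Big)^{-\frac1{\gamma-2}},
\end{equation}
because $z_k\downarrow0$ and $z_{k+1}^{2-\gamma}-z_k^{2-\gamma}\to(\gamma-2)/L$. Here the gradients are of order $k^{-q/(2q-1)}$. Both examples add occasional steep falls to this slow descent.

\begin{Example}[finite smoothness, exact gradients]\label{ex1}
{\em For every $r\ge2$ and every $q\in(1/2,1)$ with $q\ge1-1/r$, there is $f\colon\R\to\R$ of class $\cH^r$ with a Lipschitzian derivative, with the unique minimizer $0$, and with the KL exponent $q$ at $0$, such that an exact gradient sequence $x^k\to0$ satisfies}
\begin{equation}\label{lower1}
\limsup_{k\to\infty}k^{\frac{1-1/r}{2q-1}}|f'(x^k)|>0.
\end{equation}

Note that $\gamma\ge r$. Put $c_j:=4^{-j}$ and $w_j:=c_j^{\gamma/r}\le c_j$. Take a $\cC^\infty$ function $\chi\colon\R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Define an even function $f$ by $f(0):=0$ and
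\[
f'(x):=x^{\gamma-1}+\sum_{j=1}^\infty w_j^{r-1}\chi\Big(\frac{x-c_j}{w_j}\Big)\;\text{ for }\;0\le x\le1,
\]
and continue $f'$ smoothly to $[1,\infty)$ as a positive function with bounded derivative. The $j$th summand is supported in $(c_j,2c_j)$, and these intervals are disjoint. Its derivatives of order $i\le p-1$ are $\cO(w_j^{r-1-i})$, which is summable in $j$. Its derivative of order $p-1$ has an $\alpha$-H\"older constant independent of $j$. Hence $f$ is of class $\cH^r$. For $0<x\le1$ we have
\[
f'(x)\ge x^{\gamma-1}\;\text{ and }\;f(x)\le\frac{x^\gamma}{\gamma}+\sum_{c_j\le x}c_j^\gamma\le3x^\gamma,
\]
so $f$ has the KL exponent $q$ at $0$.

Let $L\ge4$ be a Lipschitz constant of $f'$. Since $f'(x)\le2x^{\gamma(1-1/r)}=o(x)$ as $x\downarrow0$, the exact gradient iterates from a small $x^1>0$ decrease to $0$, with $x^{k+1}/x^k\to1$. For large $j$, let $k$ be the first index with $x^k\le c_j+2w_j/3$. Then $x^{k-1}\in[c_j,3c_j]$. Since $\gamma-1>\gamma/r$, we get
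\[
x^{k-1}-x^k\le\tfrac14\big((3c_j)^{\gamma-1}+w_j^{r-1}\big)\le w_j/3 .
\]
Thus $x^k\in[c_j+w_j/3,c_j+2w_j/3]$, and so $f'(x^k)\ge w_j^{r-1}=c_j^{\gamma(1-1/r)}$. On the other hand, some earlier iterate lies in $[3c_j,4c_j]$, and each step taken from $[2c_j,4c_j]$ is shorter than $(4c_j)^{\gamma-1}$. Hence $k\ge4^{1-\gamma}c_j^{2-\gamma}$. The last two estimates give \eqref{lower1}.
\end{Example}

The exponent $1-1/r$ in \eqref{lower1} suggests that more smoothness always gives a better rate. The next example shows that this is false. Small errors repeatedly lead the iterates onto a ridge, from which they fall into a neighboring valley. Following an unstable branch in this way is familiar from the canard solutions of slow-fast systems \cite{canard}.

\begin{Example}[polynomials, arbitrarily small errors]\label{ex2}
Let $d\in\{3,4\}$, let $m\ge2$ be real, and put $\gamma:=dm$ and $q:=1-1/\gamma$. Near the cube $Q:=[-1,1]^3$, define
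\begin{equation}\label{poly}
f(y,u,z):=\frac{y^d}{d}-\frac12|u|^{(d-2)m}y^2+|u|^\gamma+\frac{|z|^\gamma}{\gamma}.
\end{equation}
Extend it to $\R^3$ by a smooth cutoff, and let $L\ge2$ be a Lipschitz constant of $\nabla f$. The function is of class $\cH^m$, and \eqref{poly} is a polynomial if $m$ is an even integer. For $d=4$ the origin is a strict local minimizer, since \eqref{poly} then equals $\frac14(y^2-|u|^{2m})^2+\frac34|u|^\gamma+|z|^\gamma/\gamma$.

{\em The function $f$ has the KL exponent $q$ at $0$, and for every $\nu\in(0,1)$ there is a sequence $x^k\to0$ in $Q$ satisfying \eqref{iter} and \eqref{rel} such that}
\begin{equation}\label{lower2}
\limsup_{k\to\infty}k^{\frac{1-1/d}{2q-1}}\norm{\nabla f(x^k)}>0.
\end{equation}

We first check the KL exponent. On $Q$ we have $\partial_yf=y(y^{d-2}-|u|^{(d-2)m})$ and
\begin{equation}\label{du}
\frac\gamma2|u|^{\gamma-1}\le|\partial_uf|\le\gamma|u|^{\gamma-1}\;\text{ whenever }\;|y|\le|u|^m.
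\end{equation}
As $\partial_yf=0$ implies $|y|\le|u|^m$, the origin is the only stationary point in $Q$. Every other point of $Q$ is $(t^my,tu,tz)$ with $t\in(0,1]$ and $(y,u,z)$ on the boundary of $Q$. This scaling multiplies $f$ by $t^\gamma$ and each partial derivative by at least $t^{\gamma-1}$. By compactness, $|f|\le Ct^\gamma$ and $\norm{\nabla f}\ge ct^{\gamma-1}$ at the scaled point, with constants $c,C>0$. This gives the exponent $q$.

To construct the sequence, take $z_k$ from \eqref{model} and put
\[
\eta:=\frac{\nu}{m+1+\gamma},\qquad u_k:=\eta\dist\big(z_k,\{z_1,z_4,z_{16},\ldots\}\big),\qquad w_k:=u_k^m.
\]
Then $0\le u_k\le\eta z_k$ and $L|u_{k+1}-u_k|\le\eta z_k^{\gamma-1}$, while $w_k=0$ if $k$ is a power of $4$. The continuous maps
\[
\Phi_k(s):=s+\frac1Lw_k^{d-2}s\,(1-s^{d-2})
\]
fix $0$ and $1$. They send $[0,1]$ into itself because $1-s^{d-2}\le2(1-s)$ there and $L\ge2$. On each block of indices $4^j\le k<4^{j+1}$, $j\ge0$, define $s_k\in[0,1]$ by the recursion $s_{k+1}=\Phi_k(s_k)$. By the intermediate value theorem, we may choose the initial value $s_{4^j}$ so that $s_{2\cdot4^j}=1/2$. Finally, put
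\[
y_k:=w_ks_k,\qquad x^k:=(y_k,u_k,z_k),\qquad g^k:=L(x^k-x^{k+1}).
\]
For every $k$ we have
\[
y_k-\frac1L\partial_yf(x^k)=w_k\Phi_k(s_k)\;\text{ and }\;y_{k+1}=w_{k+1}\Phi_k(s_k).
\]
The second equality also holds at the end of a block, where both sides vanish. Hence the first component of $g^k-v^k$ has modulus at most $L|w_{k+1}-w_k|\le m\eta z_k^{\gamma-1}$. By \eqref{du}, the second one has modulus at most $(1+\gamma)\eta z_k^{\gamma-1}$. The third components of $g^k$ and $v^k$ both equal $z_k^{\gamma-1}$. Therefore,
\begin{equation}\label{errors}
\norm{g^k-v^k}\le\nu z_k^{\gamma-1}\;\text{ and }\;z_k^{\gamma-1}\le\min\big\{\norm{v^k},\norm{g^k}\big\},
\end{equation}
which gives \eqref{rel}. For $k=2\cdot4^j$, the number $u_k=\eta\min\{z_{k/2}-z_k,z_k-z_{2k}\}$ is at least a fixed positive multiple of $k^{-1/(\gamma-2)}$ by \eqref{model}. For these $k$ we also have $s_k=1/2$, so $|\partial_yf(x^k)|\ge\frac14u_k^{m(d-1)}$. Since $m(d-1)/(\gamma-2)=(1-1/d)/(2q-1)$, we arrive at \eqref{lower2}.
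\end{Example}

\subsection{Convergence Analysis}

In Example~\ref{ex2}, the function drops by an amount of order $h_k$ over a distance of order $h_k^{1/d}$. We now show that steeper falls cannot recur. The reason is that on shorter distances $f$ behaves like a quadratic function. Two identities valid for quadratic functions will be needed, namely the trapezoidal rule and the symmetry of the Hessian. Their defects at points $x,y,z$ are
\begin{align*}
E_1(f)&:=f(y)-f(x)-\tfrac12\ip{\nabla f(x)+\nabla f(y),y-x},\\
E_2(f)&:=\ip{\nabla f(z)-\nabla f(x),y-x}-\ip{\nabla f(y)-\nabla f(x),z-x}.
\end{align*}
For $r>3$, the next lemma uses a lower bound on $f$ to control the cubic Taylor term. This device comes from the theory of nonnegative smooth functions; see Fefferman and Phong \cite{fp}.

\begin{Lemma}\label{quad}
Let $r=p+\alpha\in[2,4]$, and let $D^pf$ be $\alpha$-H\"older with constant $S$ on $\B(x,R)$. If $r>3$, assume also that $f\ge f(x)-R^r$ on this ball. Let $0<\ell\le R/54$ and $y,z\in\B(x,\ell)$, and let $\Lambda\ge R^{r-1}$ be an upper bound for $\norm{\nabla f}$ at $x,y,z$. Then
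\[
\max\big\{|E_1(f)|,|E_2(f)|\big\}\le62(S+2)\frac{\Lambda\ell^2}{R}.
\]
\end{Lemma}
\begin{proof}
Translate so that $x=0$, write $\xi_1:=y$ and $\xi_2:=z$, and take $P$ from \eqref{taylor}. Note that $\ell^r\le\ell^2R^{r-2}\le\Lambda\ell^2/R$. Both defects are linear in $f$ and vanish on polynomials of degree at most two. By \eqref{taylor},
\begin{equation}\label{remainder}
|E_i(f-P)|\le2S\ell^r\le2S\Lambda\ell^2/R\;\text{ for }\;i=1,2.
\end{equation}
This proves the lemma for $r\le3$.

Let $r>3$. Put $H:=D^2f(0)$, $T:=D^3f(0)$, and
\[
\Theta_2:=\max|H[\xi_i,\xi_j]|,\qquad\Theta_3:=\max|T[\xi_i,\xi_j,\xi_l]|,
\]
where the indices run over $\{1,2\}$. Direct calculation gives
\[
E_1(P)=-\tfrac1{12}T[\xi_1,\xi_1,\xi_1]\;\text{ and }\;E_2(P)=\tfrac12T[\xi_2,\xi_2,\xi_1]-\tfrac12T[\xi_1,\xi_1,\xi_2],
\]
so $|E_i(P)|\le\Theta_3$. From $\ip{\nabla P(\xi_i)-\nabla P(0),\xi_j}=H[\xi_i,\xi_j]+\frac12T[\xi_i,\xi_i,\xi_j]$ and \eqref{taylor}, we get
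\begin{equation}\label{theta2}
\Theta_2\le(S+2)\Lambda\ell+\Theta_3.
\end{equation}

Let $W(\xi):=\ip{\nabla f(0),\xi}+\frac16T[\xi,\xi,\xi]$ be the odd part of $P$. For $\norm{\xi}\le R$, the lower bound on $f$ and \eqref{taylor} give $P(\pm\xi)-P(0)\ge-(S+1)R^r$. Hence $|W(\xi)|\le(S+1)R^r+\frac12|H[\xi,\xi]|$. Since $T[\xi,\xi,\xi]=8\big(W(\xi)-2W(\xi/2)\big)$, it follows that
\[
|T[\xi,\xi,\xi]|\le24(S+1)R^r+6|H[\xi,\xi]|\;\text{ whenever }\;\norm{\xi}\le R.
\]
Put $\delta:=3\ell/R\le1/18$ and apply this to $\xi=\zeta/\delta$ with $\zeta=\pm\xi_i\pm\xi_j\pm\xi_l$. We obtain
\[
|T[\zeta,\zeta,\zeta]|\le24(S+1)R^r\delta^3+54\delta\Theta_2.
\]
By polarization, $48\,T[\xi_i,\xi_j,\xi_l]$ is a signed sum of eight such values. Using $R^r\delta\le3\Lambda\ell$ and \eqref{theta2}, we conclude that
\[
\Theta_3\le4(S+1)R^r\delta^3+9\delta\Theta_2\le10(S+2)\delta\Lambda\ell+\tfrac12\Theta_3.
\]
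Thus $\Theta_3\le60(S+2)\Lambda\ell^2/R$. Together with \eqref{remainder}, this proves the lemma.
\end{proof}

The next two propositions bound a later gradient by an earlier one. They use the constant
\[
K:=(1+16\kappa/\beta)^2
\]
and the following notation. Given indices $j<k$ and a level $\lambda$ with $\norm{v^j}\le\lambda<\norm{v^k}$, let $a(\lambda)$ be the smallest index $a$ such that $\norm{v^t}>\lambda$ for all $t\in\{a,\ldots,k\}$. Then $a(\lambda)$ is nondecreasing in $\lambda$, and \eqref{angle} gives
\begin{equation}\label{entry}
j<a(\lambda)\le k\;\text{ and }\;\lambda<\norm{v^{a(\lambda)}}\le\kappa\lambda.
\end{equation}

\begin{Proposition}\label{key}
In the setting of Proposition~{\rm\ref{known}}, fix $r=p+\alpha\in[2,4]$ and $j\in\N$, and put $R:=h_j^{1/r}$. Assume that $D^pf$ is $\alpha$-H\"older with constant $S$ on each ball $\B(x^t,R)$, $t\ge j$. If $r>3$, assume also that $f\ge f^*$ on these balls. Then
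\begin{equation}\label{keyineq}
\norm{v^k}\le K^n\max\big\{\norm{v^j},\,\Gamma h_j^{1-1/r}\big\}\;\text{ for all }\;k\ge j,
\end{equation}
where $\Gamma:=124(S+2)\kappa K^n/\beta^2$.
\end{Proposition}
\begin{proof}
Denote the maximum in \eqref{keyineq} by $\lambda_0$, and put $\lambda_i:=K^i\lambda_0$ for $i=0,\ldots,n$. Suppose to the contrary that $\norm{v^k}>\lambda_n$ for some $k>j$. Let $a_i:=a(\lambda_i)$, and let $b_i$ be the first index after $k$ with $\norm{v^{b_i}}\le\lambda_i$. It exists because $v^t\to0$. These indices are nested:
\[
j<a_0\le\cdots\le a_n\le k<b_n\le\cdots\le b_0.
\]
The length $\ell_i:=\sum_{t=a_i}^{b_i-1}\norm{x^{t+1}-x^t}$ is positive, since $f(x^{a_i})>f(x^{b_i})$. By \eqref{angle},
\begin{equation}\label{drop}
\beta\lambda_i\ell_i\le f(x^{a_i})-f(x^{b_i})\le h_j=R^r.
\end{equation}
As $\lambda_i\ge\Gamma R^{r-1}$, this gives $\ell_i/R\le1/(\beta\Gamma)\le1/54$.

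For $l\ge i$, apply Lemma~\ref{quad} with
\[
x=x^{a_i},\quad y=x^{b_i},\quad z\in\{x^{a_l},x^{b_l}\},\quad\ell=\ell_i,\quad\Lambda=\kappa K^n\lambda_0.
\]
Its assumptions hold by the nesting, by \eqref{entry}, and because $f^*\ge f(x^{a_i})-R^r$. The choice of $\Gamma$ yields
\begin{equation}\label{defects}
\max\big\{|E_1(f)|,|E_2(f)|\big\}\le\frac{62(S+2)\kappa K^n\lambda_0\ell_i}{\beta\Gamma}=\frac\beta2\lambda_0\ell_i.
\end{equation}

Now define the vectors
\[
u^i:=\frac{x^{a_i}-x^{b_i}}{\ell_i}\;\text{ and }\;w^i:=\frac{v^{a_i}+v^{b_i}}{2\lambda_i},\qquad i=0,\ldots,n,
\]
for which $\norm{u^i}\le1$ and $\norm{w^i}\le\kappa$. We have $\lambda_i\ell_i\ip{u^i,w^i}=f(x^{a_i})-f(x^{b_i})+E_1(f)$. Hence \eqref{drop} and \eqref{defects} give
\begin{equation}\label{diag}
\ip{u^i,w^i}\ge\beta/2.
\end{equation}
For $l>i$ and either choice of $z$, the definition of $E_2$ gives
\[
|\ip{\nabla f(z),y-x}|\le\norm{\nabla f(x)}\ell_i+\norm{\nabla f(y)-\nabla f(x)}\ell_i+|E_2(f)|
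\le\big(2\kappa+\tfrac32\big)\lambda_i\ell_i\le4\kappa\lambda_i\ell_i.
\]
Averaging over the two choices of $z$, we obtain
\begin{equation}\label{offdiag}
|\ip{u^i,w^l}|\le4\kappa K^{i-l}\;\text{ for }\;l>i.
\end{equation}

Consider the $(n+1)\times(n+1)$ matrix with entries $G_{il}:=\ip{K^{-i/2}u^i,K^{l/2}w^l}$. Its rank is at most $n$, since the vectors lie in $\R^n$. For $l\ne i$ we have $|G_{il}|\le4\kappa K^{-|i-l|/2}$. This follows from \eqref{offdiag} if $l>i$, and from $|\ip{u^i,w^l}|\le\kappa$ if $l<i$. By \eqref{diag},
\[
\sum_{l\ne i}|G_{il}|<\frac{8\kappa}{\sqrt K-1}=\frac\beta2\le G_{ii}\;\text{ for all }\;i.
\]
Thus $G$ is strictly diagonally dominant and hence nonsingular, a contradiction.
\end{proof}

For convex functions, neither additional smoothness nor the term with $h_j$ is needed. We replace the rank argument by a count of separated directions, in the spirit of the length estimates for self-contracted curves \cite{dddl}.

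\begin{Proposition}\label{keyconvex}
Let $\{x^k\}$ be a descent sequence, and let $f$ be convex on an open convex set containing $x^t$ for all $t\ge j$. Then $\norm{v^k}\le K^N\norm{v^j}$ for all $k\ge j$, where $N:=\lceil(1+4\kappa/\beta)^n\rceil$.
\end{Proposition}
\begin{proof}
If $v^j=0$, the sequence is constant from $j$ on. Otherwise put $\lambda_i:=K^i\norm{v^j}$ for $i=0,\ldots,N$, and suppose that $\norm{v^k}>\lambda_N$ for some $k>j$. Let $a_i:=a(\lambda_i)$ and $w^i:=v^{a_i}/\lambda_i$. By \eqref{entry} and $K>\kappa$, we have $\norm{w^i}\le\kappa$ and $a_0<\cdots<a_N$.

Fix $i<l$ and put $x:=x^{a_i}$, $y:=x^{a_l}$. These points are distinct because $f(x)>f(y)$. Convexity, \eqref{angle}, and the monotonicity of $\nabla f$ give
\begin{align*}
\ip{\nabla f(x),x-y}&\ge f(x)-f(y)\ge\beta\lambda_i\norm{x-y},\\
\ip{\nabla f(y),x-y}&\le\ip{\nabla f(x),x-y}\le\kappa\lambda_i\norm{x-y}.
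\end{align*}
Dividing by $\lambda_i$ and $\lambda_l$, respectively, and subtracting, we get $\norm{w^i-w^l}\ge\beta-\kappa/K\ge\beta/2$. The open balls of radius $\beta/4$ around $w^0,\ldots,w^N$ are therefore disjoint subsets of $\B(0,\kappa+\beta/4)$. Comparing volumes gives $N+1\le(1+4\kappa/\beta)^n$, a contradiction.
\end{proof}

We can now prove the main result. Assumption (A1) below always holds with $r=2$, so the theorem covers every sequence considered in \cite[Theorem~3.2]{kmt}.

\begin{Theorem}\label{main}
Let $\{x^k\}$ satisfy \eqref{iter} and \eqref{rel} or, more generally, be any descent sequence. Assume that $\nabla f(x^k)\ne0$ for all $k$ and that $\norm{x^k}\not\to\infty$, and put $f^*:=\lim f(x^k)$. Let $U$ be an open set containing all accumulation points of $\{x^k\}$, and let one of the following hold:
\begin{itemize}
\item[\bf(A1)] $f$ is of class $\cH^r$ on $U$ with $r\in[2,3]$;
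\item[\bf(A2)] $f$ is of class $\cH^r$ on $U$ with $r\in(3,4]$, and $f\ge f^*$ on $U$;
\item[\bf(A3)] $U$ is convex and $f$ is convex on $U$.
\end{itemize}
Put $\omega:=1-1/r$ under {\rm(A1)} or {\rm(A2)}, and $\omega:=1$ under {\rm(A3)}. Then:
\begin{enumerate}[\bf(i)]
\item $\nabla f(x^k)\to0$. If $\{x^k\}$ is bounded, there are $C>0$ and $k_0\in\N$ such that
\begin{equation}\label{quasi}
\norm{\nabla f(x^k)}\le C\Big(\norm{\nabla f(x^j)}+\big(f(x^j)-f^*\big)^\omega\Big)\;\text{ for all }\;k\ge j\ge k_0.
\end{equation}
\item If $f$ has the KL property at an accumulation point $\bar x$, then $x^k\to\bar x$ and $\norm{\nabla f(x^k)}=o(k^{-\omega})$.
\item If $f$ has the KL exponent $q$ at an accumulation point $\bar x$, then the following rates hold:
\begin{itemize}
\item For $q\le1/2$, the sequences $\{x^k\}$, $\{f(x^k)\}$, and $\{\nabla f(x^k)\}$ converge linearly. Under {\rm(A1)} or {\rm(A2)}, the same is true for all $q<\omega$.
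\item For $q\in(1/2,1)$, we have
\begin{equation}\label{rate12}
\norm{x^k-\bar x}=\cO\big(k^{-\frac{1-q}{2q-1}}\big),\qquad f(x^k)-f(\bar x)=\cO\big(k^{-\frac1{2q-1}}\big),
\end{equation}
\begin{equation}\label{rate3}
\norm{\nabla f(x^k)}=\cO\Big(k^{-\frac{\min\{q,\omega\}}{2q-1}}\Big).
\end{equation}
\end{itemize}
\end{enumerate}
\end{Theorem}
\begin{proof}
The set $X$ of accumulation points is nonempty, so Proposition~\ref{known} applies and gives $v^k\to0$. Let $\{x^k\}$ be bounded. Then $X$ is compact and $\dist(x^k,X)\to0$. Choose $\rho>0$ such that the compact set $X+\B(0,2\rho)$ lies in $U$. Under (A3), the iterates eventually lie in $U$, and \eqref{quasi} follows from Proposition~\ref{keyconvex}. Under (A1) or (A2), the derivative $D^pf$ is $\alpha$-H\"older on $X+\B(0,2\rho)$ with some constant $S$. Take $k_0$ such that $\dist(x^k,X)\le\rho$ and $h_k^{1/r}\le\rho$ for $k\ge k_0$. Then Proposition~\ref{key} applies to every $j\ge k_0$, which proves (i).

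In the setting of (ii) or (iii), Proposition~\ref{known}(iii) gives $x^k\to\bar x$, so the sequence is bounded. Use \eqref{quasi} with an index $j\in\{\lceil k/2\rceil,\ldots,k\}$ that minimizes $\norm{v^j}$. By Proposition~\ref{known}(i),
\begin{equation}\label{window}
\norm{v^k}=\cO\Big(\sqrt{h_{\lceil k/2\rceil}/k}+h_{\lceil k/2\rceil}^\omega\Big).
\end{equation}
Inserting $h_k=o(1/k)$ proves (ii). For $q>1/2$, the estimates \eqref{rate12} come from Proposition~\ref{known}(iv). The two terms in \eqref{window} are then $\cO(k^{-q/(2q-1)})$ and $\cO(k^{-\omega/(2q-1)})$, which proves \eqref{rate3}.

For linear convergence, it suffices to show that
\begin{equation}\label{pl}
h_k=\cO\big(\norm{v^k}^2\big).
\end{equation}
Indeed, \eqref{pl} and \eqref{descent} make $h_k$ decay geometrically, while $\norm{v^k}^2\le h_k/\sigma$ and $\norm{x^k-\bar x}=\cO(h_k^{1-q})$. For $q\le1/2$, estimate \eqref{pl} follows directly from the KL inequality.

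It remains to consider $1/2<q<1-1/r$ under (A1) or (A2), so that $r>2$. Translate so that $\bar x=0$, and note that $\nabla f(0)=0$. Put $H:=\nabla^2f(0)$ and write $x=y+z$ with $z\in\ker H$ and $y\perp\ker H$. Taylor's formula gives, as $x\to0$,
\[
\norm{y}=\cO(\norm{Hx})=\cO\big(\norm{\nabla f(x)}+\norm{x}^{\min\{r-1,2\}}\big).
\]
Since $2\min\{r-1,2\}\ge r$, we get $\norm{y}^2=\cO(\norm{\nabla f(x)}^2+\norm{x}^r)$. Under (A1), Taylor's formula also gives $f(x)-f^*=\cO(\norm{y}^2+\norm{x}^r)$. The same holds under (A2). In that case $0$ is a local minimizer, so $D^3f(0)[z,z,z]=0$ for $z\in\ker H$, and the cubic Taylor term at $x$ is $\cO(\norm{y}\norm{x}^2)=\cO(\norm{y}^2+\norm{x}^4)$. In both cases,
\[
h_k=\cO\big(\norm{v^k}^2+\norm{x^k-\bar x}^r\big)=\cO\big(\norm{v^k}^2+h_k^{r(1-q)}\big).
\]
As $r(1-q)>1$, the last term is $o(h_k)$. This gives \eqref{pl} and completes the proof.
\end{proof}

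\begin{Remark}\label{sharp}
We comment on the novelty and sharpness of Theorem~\ref{main}.
\begin{enumerate}[\bf(i)]
\item {\em Known parts.} The convergence of gradients and iterates, the linear rate for $q\le1/2$, the rates \eqref{rate12}, and the upper bounds for $r=2$ follow from the works cited in Section~\ref{sec:intro}. The linear rate for $q<\omega$ extends an observation of Rebjock and Boumal \cite[Remark~2.21]{rb}, who treat $q<2/3$ at minimizers of functions with Lipschitzian Hessians. The main new assertions are \eqref{quasi} and the resulting gradient rates for $\omega>1/2$.

\item {\em The exponents are optimal.} Under (A1) or (A2), Example~\ref{ex1} attains \eqref{rate3} for every admissible $r$ and every $q$ for which linear convergence is not asserted. Under (A3), the model \eqref{model} attains \eqref{rate12} and \eqref{rate3}. These lower bounds use $n=1$ and exact gradients. Letting $q\uparrow1$ shows that $\omega$ cannot be increased in assertion (ii) either.

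\item {\em The ranges of $r$ are optimal.} Example~\ref{ex2} with $d=3$ and $d=4$ shows that the theorem fails if any $r>3$ is allowed in (A1), or any $r>4$ in (A2). Letting $m\to\infty$ through even integers shows that the exponents in $o(k^{-2/3})$ and $o(k^{-3/4})$ are the best possible for polynomials, for each $\nu>0$. The example needs nonzero errors, and we do not know whether exact gradient descent on polynomials does better.

\item {\em The factor $K^n$ in \eqref{keyineq} has the right form.} For each $\nu\in(0,1)$, exponential growth in $n$ is unavoidable even for convex quadratic functions. Take a large $J\in\N$, $L=1$, and $f(x)=\frac12\sum_ia_ix_i^2$ with $a_i:=J^{-2(n-i)}$. Start with $v^1=e_1$, where $e_i$ are the coordinate vectors. Put $D:=1+\nu^2/4$ and $c_i:=\frac\nu2D^{(i-2)/2}$. For $i=2,\ldots,n$ in turn, make $J/a_i$ steps with $g^k=v^k-c_ie_i$, and use exact gradients afterwards. During phase $i$, the earlier coordinates of $v^k$ are multiplied by factors in $[1-1/J,1]$, the later ones stay zero, and the $i$th one moves from $0$ into $[(1-e^{-J})c_i,c_i]$. Since $1+\sum_{l=2}^{i-1}c_l^2=D^{i-2}$, condition \eqref{rel} holds for large $J$. The gradient norm after the last phase tends to $D^{(n-1)/2}$ as $J\to\infty$. For $r>2$, scaling the whole sequence by a small factor makes the term $\Gamma h_1^{1-1/r}$ negligible compared with $\norm{v^1}$.
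\end{enumerate}
\end{Remark}

The tolerances of Algorithm~\ref{igd} never increase, so its errors are more restricted than those allowed by \eqref{rel}. The next theorem shows that this does not improve the worst-case rates.

\begin{Theorem}\label{thm:igd}
Theorem~{\rm\ref{main}} applies to the iterates of Algorithm~{\rm\ref{igd}}, and its gradient rates also hold for $\{g^k\}$. For any choice of $\varepsilon_1$, $\theta$, and $\mu$, the lower bounds \eqref{lower1} and \eqref{lower2} are realized by runs of the algorithm.
\end{Theorem}
\begin{proof}
The first assertion follows from \eqref{rel} with $\nu=1/(\mu-1)$ and from $\norm{g^k}\le2\norm{v^k}$. Example~\ref{ex1} is a run in which all answers are exact. In Example~\ref{ex2}, take $\nu:=\min\{\varepsilon_1,\theta/\mu\}$ and answer every request at $x^k$ by $g^k$. At each iteration, either $\varepsilon_{k+1}=\varepsilon_k$, or the trial $i_k-1$ was rejected, in which case $\varepsilon_{k+1}\ge\theta\norm{g^k}/\mu$. Since $z_1=1$ and $\{z_k\}$ decreases, induction and \eqref{errors} give $\varepsilon_{k+1}\ge\nu z_k^{\gamma-1}\ge\norm{g^k-v^k}$. Hence all the answers are admissible.
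\end{proof}

\section{Residual Rates in Nonsmooth Convex Optimization}\label{sec:convex}

The two methods of nonsmooth optimization in \cite{kmt} are instances of IGD applied to a Moreau envelope. Let $\varphi\colon\R^n\to(-\infty,\infty]$ be proper, lower semicontinuous (l.s.c.), and convex, and let $\lambda>0$. The envelope
\[
e_\lambda\varphi(x):=\min_{y\in\R^n}\Big\{\varphi(y)+\frac1{2\lambda}\norm{y-x}^2\Big\}
\]
is convex, and the minimum is attained at a unique point $\prox_{\lambda\varphi}(x)$. The gradient $\nabla e_\lambda\varphi(x)=\lambda^{-1}(x-\prox_{\lambda\varphi}(x))$ is Lipschitzian with constant $1/\lambda$ and vanishes exactly at the minimizers of $\varphi$; see \cite[Chapter~12]{bc}. Thus (A3) holds automatically.

\subsection{Inexact Proximal Point Method}

The gradient-based inexact proximal point method (GIPPM) of \cite{kmt} generates iterates with
\begin{equation}\label{ppm}
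\norm{x^{k+1}-\prox_{\lambda\varphi}(x^k)}\le\mu^{-1}\norm{x^{k+1}-x^k}\;\text{ for all }\;k\in\N,\;\text{ where }\;\mu>2.
\end{equation}

\begin{Theorem}\label{thm:ppm}
Let $\{x^k\}$ satisfy \eqref{ppm} and contain no minimizer of $\varphi$. Then the residuals $\varrho_k:=\norm{x^{k+1}-x^k}/\lambda$ have the following properties:
\begin{enumerate}[\bf(i)]
\item $\varrho_k\le C\min_{j\le k}\varrho_j$ for all $k$, where $C$ depends only on $n$ and $\mu$.
\item If $\{x^k\}$ is bounded, then $\varrho_k=o(1/k)$.
\item If $e_\lambda\varphi$ has the KL exponent $q\in(1/2,1)$ at an accumulation point of $\{x^k\}$, then $\varrho_k=\cO(k^{-q/(2q-1)})$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Put $f:=e_\lambda\varphi$, $L:=1/\lambda$, and $g^k:=(x^k-x^{k+1})/\lambda$. Then \eqref{ppm} reads $\norm{g^k-v^k}\le\norm{g^k}/\mu$. Hence \eqref{iter} and \eqref{rel} hold with $\nu=1/(\mu-1)$, and $(1-\nu)\norm{v^k}\le\varrho_k\le(1+\nu)\norm{v^k}$. Assertion (i) follows from Proposition~\ref{keyconvex} and Remark~\ref{rem:descent}, and (iii) follows from \eqref{rate3}. If $\{x^k\}$ is bounded and $X$ is its set of accumulation points, convexity gives $h_k\le\norm{v^k}\dist(x^k,X)=o(\norm{v^k})$. By Proposition~\ref{known}(i),(ii), we get $\min_{j\le k}\norm{v^j}=o(1/k)$, and (ii) follows from (i).
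\end{proof}

\subsection{Inexact Augmented Lagrangian Method}

Consider minimizing a proper, l.s.c., convex function $\phi$ on $\R^n$ subject to a consistent system $Ax=b$ with $b\in\R^m$. Define
\[
\mathcal L_\lambda(x,y):=\phi(x)+\ip{y,Ax-b}+\frac\lambda2\norm{Ax-b}^2,\qquad
\varphi(y):=-\inf_x\big\{\phi(x)+\ip{y,Ax-b}\big\},
\]
and assume that $\varphi$ is proper. The gradient-based inexact augmented Lagrangian method (GIALM) of \cite{kmt} generates, for some $\mu>2$, iterates with
\begin{equation}\label{alm}
\mathcal L_\lambda(x^{k+1},y^k)-\inf_x\mathcal L_\lambda(x,y^k)\le\frac{\lambda}{2\mu^2}\norm{Ax^{k+1}-b}^2,\qquad y^{k+1}=y^k+\lambda(Ax^{k+1}-b).
\end{equation}

\begin{Theorem}\label{thm:alm}
Let \eqref{alm} hold for all $k$, and let no $y^k$ minimize $\varphi$. Then assertions {\rm(i)--(iii)} of Theorem~{\rm\ref{thm:ppm}} hold for the constraint violations $\varrho_k:=\norm{Ax^{k+1}-b}$, with $\{y^k\}$ and $m$ in place of $\{x^k\}$ and $n$.
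\end{Theorem}
\begin{proof}
Rockafellar's estimate \cite[Proposition~6]{rock}, in the form given in \cite[Proposition~4.6]{kmt}, states that
\[
\frac1{2\lambda}\norm{y+\lambda(Ax-b)-\prox_{\lambda\varphi}(y)}^2\le\mathcal L_\lambda(x,y)-\inf_z\mathcal L_\lambda(z,y)\;\text{ for all }\;(x,y)\in\R^n\times\R^m.
\]
Together with \eqref{alm}, it shows that $\{y^k\}$ satisfies \eqref{ppm}. Since $\norm{y^{k+1}-y^k}/\lambda=\varrho_k$, Theorem~\ref{thm:ppm} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, {\em SIAM J. Optim.} {\bf16} (2005), 531--547.

\bibitem{ab} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, {\em Math. Program.} {\bf116} (2009), 5--16.

\bibitem{bc} H. H. Bauschke and P. L. Combettes, {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017.

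\bibitem{canard} E. Beno\^it, J.-L. Callot, F. Diener and M. Diener, Chasse au canard, {\em Collect. Math.} {\bf32} (1981), 37--119.

\bibitem{bmmn} G. C. Bento, B. S. Mordukhovich, T. S. Mota and Yu. Nesterov, Convergence of descent optimization algorithms under Polyak-\L ojasiewicz-Kurdyka conditions, arXiv:2407.00812 (2024).

\bibitem{dddl} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, {\em J. Geom. Anal.} {\bf25} (2015), 1211--1239.

\bibitem{fp} C. Fefferman and D. H. Phong, On positivity of pseudo-differential operators, {\em Proc. Natl. Acad. Sci. USA} {\bf75} (1978), 4673--4674.

\bibitem{fgp} P. Frankel, G. Garrigos and J. Peypouquet, Splitting methods with variable metric for Kurdyka-\L ojasiewicz functions and general convergence rates, {\em J. Optim. Theory Appl.} {\bf165} (2015), 874--900.

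\bibitem{josz} C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, {\em Math. Program.} {\bf202} (2023), 355--383.

\bibitem{klmt} P. D. Khanh, H.-C. Luong, B. S. Mordukhovich and D. B. Tran, Fundamental convergence analysis of sharpness-aware minimization, {\em Adv. Neural Inf. Process. Syst.} {\bf37} (2024); arXiv:2401.08060.

\bibitem{kmt} P. D. Khanh, B. S. Mordukhovich and D. B. Tran, A new inexact gradient descent method with applications to nonsmooth convex optimization, arXiv:2303.08785 (2023).

\bibitem{kurdyka} K. Kurdyka, On gradients of functions definable in o-minimal structures, {\em Ann. Inst. Fourier} {\bf48} (1998), 769--783.

\bibitem{mkt} S. Masiha, N. Kiyavash and P. Thiran, Sharp first-order lower bounds under $\alpha$-Polyak-\L ojasiewicz conditions, arXiv:2606.28278 (2026).

\bibitem{nesterov} Yu. Nesterov, How to make the gradients small, {\em Optima} {\bf88} (2012), 10--11.

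\bibitem{polyak} B. T. Polyak, {\em Introduction to Optimization}, Optimization Software, New York, 1987.

\bibitem{rb} Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096 (2023).

\bibitem{rock} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, {\em Math. Oper. Res.} {\bf1} (1976), 97--116.

\bibitem{vg} P. Vernimmen and F. Glineur, Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions, {\em Neurocomputing} {\bf660} (2026), 131883.

\end{thebibliography}
\end{document}
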